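# A short convergence proof for the Chen–Qi–Sun smoothing Newton method, with a correction to its superlinear convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing Newton method of Chen, Qi and Sun solves a locally Lipschitz equation $F(x)=0$ by damped Newton steps whose matrices come from a Jacobian consistent smoothing of $F$. We give a short proof of its convergence. If a prescribed level set of $\|F\|$ is bounded and the smoothed Jacobians are nonsingular on it, one compactness argument shows that the method is well defined and that $F(x^k)\to0$. Suppose also that the iterates at which the smoothing parameter is updated accumulate at a point $x^*$ where $F$ is semismooth and all matrices in the componentwise generalized Jacobian are nonsingular. Then the whole sequence converges to $x^*$ superlinearly, and quadratically under strong semismoothness. The original theorem is stated for an arbitrary accumulation point, although its proof uses one of this kind. A one-dimensional example shows that the statement as printed is false. The added condition is necessary for the conclusion. It follows from the other hypotheses when the solution is unique, and also for the Gabriel–Moré smoothing of box constrained variational inequalities.

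*Mathematics Subject Classification.* 65H10, 90C30, 90C33.

*Key words and phrases.* Nonsmooth equations, smoothing Newton method, Jacobian consistency, superlinear convergence, counterexample.

## 1. Introduction

Consider continuously differentiable maps $p,q:\mathbb R^n\to\mathbb R^n$ and a box $X=\{y: l\le y\le u\}$, where $-\infty\le l_i<u_i\le+\infty$. The general box constrained variational inequality asks for a point $x$ with $q(x)\in X$ and $(y-q(x))^Tp(x)\ge0$ for all $y\in X$. Its solutions are the zeros of

$$F(x)=q(x)-\Pi_X(q(x)-p(x)), \tag{1.1}$$

where $\Pi_X$ is the Euclidean projection. This is a typical source of equations $F(x)=0$ in which $F:\mathbb R^n\to\mathbb R^n$ is only locally Lipschitz.

Newton's method extends to such equations through generalized Jacobians, and it keeps its fast local convergence under semismoothness and nonsingularity assumptions [10], [13], [17]. Smoothing methods [2], [8] instead replace $F$ by differentiable approximations $f(\cdot,\varepsilon)$. The smoothing Newton method combines the two ideas:

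$$x^{k+1}=x^k-t_kf_x(x^k,\varepsilon_k)^{-1}F(x^k). \tag{1.2}$$

Qi and Chen [14] studied its global and linear convergence. Chen, Qi and Sun [4] introduced Jacobian consistency and a rule for updating $\varepsilon_k$ that yields a superlinear rate. Their main result consists of a global theorem [4, Theorem 3.1] and a rate theorem [4, Theorem 3.2]. Related algorithms were developed in [5], [9], [16]; see also the survey [15]. Recently Xu and Cao [18] applied the original algorithm to equations with hysteresis. We know of no simpler analysis of that algorithm than the one in [4].

The purpose of this paper is to give one. There are two simplifications.

- The global analysis in [4] has three parts: a lemma on termination of the line search, recursions for two classes of updates, and a contradiction argument with two cases according to whether $\inf t_k=0$. We replace all three by one compact set, read off from the update test. The iterates stay in this set until the next update, and a finite cover of it gives a uniform decrease at every step.
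- The local analysis in [4] accepts the unit step through a lemma that transfers descent from one merit function to another. We replace that lemma by a difference of two squares. We also do without the two results quoted there from [13], on isolated solutions and on the decrease of the residual.

The tools are classical. Persistence of a strict Armijo inequality near a point is the idea behind Polak's convergence theory [12]. The Newton estimate is that of [10], [13], [17]. The geometric decrease between updates and the induction that keeps the unit step come from [4]. No convergence result from any of these works is assumed.

One hypothesis has to be corrected. Theorem 3.2 of [4] is stated for any accumulation point $x^*$ at which $F$ is semismooth and the generalized Jacobians are nonsingular. Its proof asserts that $x^*$ is a limit of iterates *at which $\varepsilon_k$ was updated*. This does not follow, and Example 4.1 shows that the printed statement is false. We prove that, under the printed hypotheses, the convergence claim holds **if and only if** this assertion does. Our theorem therefore covers every case in which the printed conclusion is true. We have not found this correction in the literature.

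Section 2 collects the definitions, and section 3 contains the whole convergence proof. Section 4 gives the counterexample and two situations in which no extra hypothesis is needed. Section 5 recovers the application to (1.1) in [4] without change, and section 6 contains closing remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and gradients are row vectors.

## 2. Jacobian consistency and semismoothness

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and let $\partial$ denote Clarke's generalized Jacobian. The set

$$\partial_CF(x)=\partial F_1(x)\times\cdots\times\partial F_n(x)$$

consists of the matrices whose $i$th row lies in $\partial F_i(x)$ for every $i$. It is nonempty and compact, and it is upper semicontinuous in $x$ [6, section 2.1].

**Definition 2.1** ([4]). A map $f:\mathbb R^n\times(0,\infty)\to\mathbb R^n$ is a *Jacobian consistent smoothing* of $F$ if each $f(\cdot,\varepsilon)$ is continuously differentiable, with Jacobian $f_x(\cdot,\varepsilon)$, and if, for some $\mu>0$ and all $x$,

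$$\|f(x,\varepsilon)-F(x)\|\le\mu\varepsilon\quad\text{for all }\varepsilon>0, \tag{2.1}$$

$$\lim_{\varepsilon\downarrow0}\operatorname{dist}(f_x(x,\varepsilon),\partial_CF(x))=0. \tag{2.2}$$

We use semismoothness only through the following estimate, which is often taken as part of its definition [17], [7, section 7.4]. If $F$ is semismooth at $x^*$, then

$$F(x)-F(x^*)-V(x-x^*)=o(\|x-x^*\|)\quad\text{as }x\to x^*, \tag{2.3}$$

uniformly for $V\in\partial F(x)$. If $F$ is strongly semismooth at $x^*$, the remainder is $O(\|x-x^*\|^2)$. Since $\partial F_i(x)$ is the set of $i$th rows of the matrices in $\partial F(x)$ [6, Theorem 2.6.6], both estimates extend row by row to $V\in\partial_CF(x)$.

For brevity, we call $x^*$ *regular* if $F$ is semismooth at $x^*$ and every matrix in $\partial_CF(x^*)$ is nonsingular. By compactness, all matrices sufficiently close to $\partial_CF(x^*)$ then have uniformly bounded inverses.

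## 3. Convergence of the smoothing Newton method

Let $f$ be a Jacobian consistent smoothing of $F$, and write

$$g_k=f(\cdot,\varepsilon_k),\qquad r_k=\|F(x^k)\|.$$

In this notation the algorithm of [4] reads as follows.

**Algorithm 3.1.** Fix $\rho,\alpha,\eta\in(0,1)$, $\gamma>0$, $\sigma\in(0,\frac12(1-\alpha))$ and $x^0\in\mathbb R^n$. Put $\beta_0=r_0$ and $\varepsilon_0=\frac{\alpha}{2\mu}\beta_0$. For $k=0,1,\dots$:

1. Compute $d^k=-g_k'(x^k)^{-1}F(x^k)$.

2. Put $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that
$$\|g_k(x^k+td^k)\|^2\le\|g_k(x^k)\|^2-2\sigma t\,r_k^2. \tag{3.1}$$

3. Stop if $r_{k+1}=0$. Otherwise test whether
$$r_{k+1}\le\max\{\eta\beta_k,\ \alpha^{-1}\|F(x^{k+1})-g_k(x^{k+1})\|\}. \tag{3.2}$$
If the test fails, keep $\beta_{k+1}=\beta_k$ and $\varepsilon_{k+1}=\varepsilon_k$. If it holds, put $\beta_{k+1}=r_{k+1}$ and choose $\varepsilon_{k+1}$ with $0<\varepsilon_{k+1}\le\min\{\frac{\alpha}{2\mu}\beta_{k+1},\frac12\varepsilon_k\}$ and
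$$\operatorname{dist}(g_{k+1}'(x^{k+1}),\partial_CF(x^{k+1}))\le\gamma r_{k+1}. \tag{3.3}$$

The choice in step 3 is possible by (2.2). We leave aside the trivial case in which some iterate is an exact solution. The set $K$ of *update indices* consists of $0$ and all $k+1$ for which (3.2) holds. Thus $\beta_k=r_k$ for $k\in K$. Also, for every $k$ and $x$,

$$\|g_k(x)-F(x)\|\le\mu\varepsilon_k\le\tfrac{\alpha}{2}\beta_k. \tag{3.4}$$

The two standing assumptions are those of [4].

**Assumption 1.** The set $D_0=\{x:\|F(x)\|\le(1+\alpha)r_0\}$ is bounded.

**Assumption 2.** The matrix $f_x(x,\varepsilon)$ is nonsingular whenever $x\in D_0$ and $\varepsilon>0$.

**Theorem 3.1.** *Under Assumptions 1 and 2, every step of Algorithm 3.1 can be carried out, all iterates lie in $D_0$, the set $K$ is infinite, and $F(x^k)\to0$.*

*Proof.* Suppose that the algorithm has reached an index $j\in K$ with $\beta_j\le\beta_0$, as it has for $j=0$. Write $g=g_j$ and $\beta=\beta_j$, and consider the closed set

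$$C=\Big\{x:\ \|g(x)\|\le(1+\tfrac\alpha2)\beta,\quad \|F(x)\|\ge\max\{\eta\beta,\ \alpha^{-1}\|F(x)-g(x)\|\}\Big\}.$$

By (3.4), $x^j\in C$ and $\|F\|\le(1+\alpha)\beta$ on $C$. Hence $C$ is a compact subset of $D_0$, and $d(x)=-g'(x)^{-1}F(x)$ is continuous on $C$. For $x\in C$,

$$\frac{d}{dt}\|g(x+td(x))\|^2\Big|_{t=0}=-2g(x)^TF(x)\le-2(1-\alpha)\|F(x)\|^2<-2\sigma\|F(x)\|^2 .$$

So $C$ is covered by the relatively open sets

$$U_m=\{x\in C:\ \|g(x+\rho^md(x))\|^2<\|g(x)\|^2-2\sigma\rho^m\|F(x)\|^2\},\qquad m\ge0,$$

and therefore by $U_0,\dots,U_M$ for some $M$.

Consequently, while $g$ and $\beta$ are in use, a step from $x^k\in C$ is defined, has $t_k\ge\rho^M$, and lowers $\|g\|^2$ by at least $2\sigma\rho^M\eta^2\beta^2$. If (3.2) then fails, $x^{k+1}$ again lies in $C$, by the definition of $C$. Since $\|g\|^2\ge0$, this cannot go on forever. Thus a next index $j'\in K$ is reached, and (3.2) and (3.4) give

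$$\beta_{j'}\le\max\{\eta,\tfrac12\}\,\beta_j .$$

By induction, all steps are defined, all iterates lie in $D_0$, $K$ is infinite, and $r_k\le(1+\alpha)\beta_k\to0$. $\square$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $x^*$ be a regular accumulation point of $\{x^k\}$. Then $F(x^*)=0$, and the following are equivalent:*

(a) *$x^*$ is an accumulation point of $\{x^k\}_{k\in K}$;*

(b) *the whole sequence converges to $x^*$ and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*If they hold and $F$ is strongly semismooth at $x^*$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* Theorem 3.1 shows that $F(x^*)=0$ and that (b) implies (a).

Let $x\to x^*$, and let $A$ be any matrix with

$$\operatorname{dist}(A,\partial_CF(x))\le\gamma\|F(x)\|. \tag{3.5}$$

All estimates below are uniform in $A$. The right side of (3.5) is $O(\|x-x^*\|)$. Hence (2.3) holds with $A$ in place of $V$. By upper semicontinuity, $A$ approaches $\partial_CF(x^*)$, so $A^{-1}$ exists and stays bounded. The point $y=x-A^{-1}F(x)$ therefore satisfies

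$$y-x^*=A^{-1}\big(A(x-x^*)-F(x)\big)=o(\|x-x^*\|). \tag{3.6}$$

It follows that, near $x^*$,

$$\|x-x^*\|\le2\|x-y\|=O(\|F(x)\|), \tag{3.7}$$

and so $\|F(y)\|=O(\|y-x^*\|)=o(\|F(x)\|)$. Put $\delta=\min\{\eta,\,1-\alpha-2\sigma\}>0$. Choose a ball $B$ centered at $x^*$ such that $x\in B$ and (3.5) imply

$$\|y-x^*\|\le\tfrac12\|x-x^*\|,\qquad\|F(y)\|\le\delta\|F(x)\|. \tag{3.8}$$

Under (a), there is $k\in K$ with $k\ge1$ and $x^k\in B$. By (3.3), we may take $x=x^k$ and $A=g_k'(x^k)$, so that $y=x^k+d^k$. Since $\beta_k=r_k$, (3.4) and (3.8) give

$$\|g_k(y)\|^2-\|g_k(x^k)\|^2\le\Big[(\delta+\tfrac\alpha2)^2-(1-\tfrac\alpha2)^2\Big]r_k^2=-(1+\delta)(1-\alpha-\delta)\,r_k^2\le-2\sigma r_k^2 .$$

Thus $t_k=1$ and $x^{k+1}=y\in B$. Moreover $r_{k+1}\le\delta r_k\le\eta\beta_k$, so $k+1\in K$. The same reasoning applies at every later index, and (3.8) and (3.6) give (b). Under strong semismoothness, the right side of (3.6) is $O(\|x-x^*\|^2)$. $\square$

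## 4. The accumulation point condition

Theorem 3.2 of [4] claims (b) without assuming (a). We first show that this is correct in two common situations.

**Proposition 4.1.** *Under the hypotheses of Theorem 3.2, each of the following implies* (a)*, and hence* (b)*:*

(i) *every accumulation point of $\{x^k\}$ is regular, as happens when $x^*$ is the only zero of $F$ in $D_0$;*

(ii) *consistency at $x^*$ holds jointly in $x$ and $\varepsilon$, that is,*

$$\lim_{x\to x^*,\ \varepsilon\downarrow0}\operatorname{dist}(f_x(x,\varepsilon),\partial_CF(x^*))=0. \tag{4.1}$$

*Proof.* (i) The bounded infinite sequence $\{x^k\}_{k\in K}$ has an accumulation point $\bar x$. Theorem 3.2, applied at $\bar x$, gives $x^k\to\bar x$. Hence $\bar x=x^*$.

(ii) Estimate (3.7) did not use (a). Together with (4.1), it gives $c,s>0$ such that

$$\|x-x^*\|\le c\|F(x)\|,\qquad\|f_x(x,\varepsilon)^{-1}\|\le c$$

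whenever $\|x-x^*\|\le2s$ and $0<\varepsilon\le s$. From some index on, $\varepsilon_k\le s$ and $cr_k\le s$. Take such a $k$ with $\|x^k-x^*\|\le s$. The next step has length at most $cr_k\le s$, so the first bound applies at $x^{k+1}$ and gives $\|x^{k+1}-x^*\|\le cr_{k+1}\le s$. By induction this holds at all later indices, and $x^k\to x^*$. $\square$

The argument for (ii) is a standard capture argument; compare Moré and Sorensen [11]. Condition (4.1) is a componentwise form of the gradient consistency studied in [1], [3].

In general, however, (a) can fail. Between updates, the pointwise condition (2.2) does not keep the Newton matrix away from singularity, even near a regular zero.

**Example 4.1.** *For $n=1$ there are a globally Lipschitz function $F$, a Jacobian consistent smoothing $f$, and a run of Algorithm 3.1 satisfying Assumptions 1 and 2, such that $\{x^k\}$ does not converge but accumulates at a point near which $F$ is affine with slope $-1$.*

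*Construction.* Let $G$ be the continuously differentiable function equal to $|x|-2$ for $|x|\ge1$ and to $(x^2-3)/2$ for $|x|\le1$. For $k\ge0$, put

$$a_k=2^{-k-1},\qquad z_k=(-1)^k(2+a_k),\qquad s_k=\frac{a_k}{|z_{k+1}-z_k|}\in(0,1).$$

We flatten $G$ at $z_k$ so that the Newton step leads to $z_{k+1}$. The function $\psi(t)=t\,(\max\{1-|t|,0\})^2$ is continuously differentiable, with $|\psi|\le1$, $-\frac13\le\psi'\le1$ and $\psi'(0)=1$. Define

$$b_k(x)=(-1)^k(s_k-1)\,\frac{a_k}{2}\,\psi\!\left(\frac{2(x-z_k)}{a_k}\right).$$

The supports $I_k=[z_k-a_k/2,\,z_k+a_k/2]$ are pairwise disjoint and lie in $\{|x|>2\}$. We have $b_k(z_k)=0$ and $|b_k|\le a_k/2$. On $I_k$, the function $(-1)^k(G+b_k)'$ takes values in $[s_k,\frac43]$, and it equals $s_k$ at $z_k$. Set

$$F=G+\sum_{i=0}^\infty b_{2i},\qquad h_j=G+\sum_{i=0}^{j}b_{2i}+b_{2j+1}\quad(j\ge0).$$

Let $f(\cdot,a_{2j})=h_j$, interpolate linearly in $\varepsilon$ between consecutive values $a_{2j}$, and let $f(\cdot,\varepsilon)=h_0$ for $\varepsilon\ge a_0$. Take $x^0=z_0$, $\alpha=\frac12$, $\eta=\frac13$, $\mu=\frac14$, and any admissible $\rho,\gamma,\sigma$.

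*The hypotheses.* Since the supports are disjoint, $|h_j-F|\le a_{2j+1}/2=a_{2j}/4$. This gives (2.1). It also shows that $F$ is a uniform limit of $\frac43$-Lipschitz functions, and hence is Lipschitz.

If $x\ne2$, then $F$ is continuously differentiable near $x$, and $h_j'(x)=F'(x)$ for all large $j$. At $x=2$ we have $h_j'(2)=1\in\partial F(2)$, because $F'=1$ on $(1,2)$. This gives (2.2).

The set $D_0=\{|F|\le\frac34\}$ is bounded and does not meet $[-1,1]$. For $|x|>1$, every $h_j'(x)$ is nonzero and has the sign of $x$, and the same follows for $f_x(x,\varepsilon)$. Thus Assumptions 1 and 2 hold.

*The iterates.* We show by induction that the algorithm can run with

$$x^k=z_k,\qquad\beta_k=\varepsilon_k=a_{2j}\qquad\text{for }k\in\{2j,2j+1\}.$$

Note that $F(z_m)=h_j(z_m)=a_m$ for all $j$ and $m$. In particular, the claim holds for $k=0$. If it holds for $k$, then $g_k'(x^k)=(-1)^ks_k$, so $d^k=z_{k+1}-z_k$. The unit step satisfies (3.1), because $a_{k+1}^2=\frac14a_k^2\le(1-2\sigma)a_k^2$.

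Test (3.2) now reads $a_{k+1}\le\frac13a_{2j}$. It fails for $k=2j$ and holds for $k=2j+1$. In the latter case we take $\varepsilon_{2j+2}=a_{2j+2}$, the largest value allowed in step 3. This value satisfies (3.3), since $h_{j+1}'(z_{2j+2})=F'(z_{2j+2})$. The induction is complete.

The even iterates tend to $2$ and the odd iterates to $x^*=-2$. Finally, $F(x)=-x-2$ for all $x\le-1$. $\square$

## 5. Application

Let $F$ be given by (1.1). Put $w=q-p$, and let $\pi_i$ be the projection of $\mathbb R$ onto $[l_i,u_i]$, so that $F_i=q_i-\pi_i\circ w_i$. For a probability density $\omega$ with $\int|s|\omega(s)\,ds<\infty$, the Gabriel–Moré smoothing [8], [4] is

$$f_i(x,\varepsilon)=q_i(x)-\int_{-\infty}^\infty\pi_i(w_i(x)-\varepsilon s)\,\omega(s)\,ds. \tag{5.1}$$

**Proposition 5.1.** *The function* (5.1) *is a Jacobian consistent smoothing of* (1.1) *and satisfies* (4.1) *at every point. Hence, for this smoothing, Theorem 3.2 of* [4] *is true as printed.*

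*Proof.* Each $\pi_i$ is $1$-Lipschitz, so (2.1) holds with $\mu=\sqrt n\int|s|\omega(s)\,ds$. By dominated convergence, the $i$th row of $f_x(x,\varepsilon)$ is

$$(1-\lambda_i)q_i'(x)+\lambda_ip_i'(x),\qquad\lambda_i=\int_{(w_i(x)-u_i)/\varepsilon}^{(w_i(x)-l_i)/\varepsilon}\omega(s)\,ds\in[0,1],$$

which is continuous in $x$. Let $x\to x^*$ and $\varepsilon\downarrow0$.

- If $l_i<w_i(x^*)<u_i$, then $\lambda_i\to1$ and $\partial F_i(x^*)=\{p_i'(x^*)\}$.
- If $w_i(x^*)\notin[l_i,u_i]$, then $\lambda_i\to0$ and $\partial F_i(x^*)=\{q_i'(x^*)\}$.
- Otherwise $F_i$ is locally $\min\{p_i,q_i-l_i\}$ or $\max\{p_i,q_i-u_i\}$, with both functions active at $x^*$. Then $\partial F_i(x^*)$ is the whole segment joining $q_i'(x^*)$ and $p_i'(x^*)$ [6, Proposition 2.3.12].

This proves (4.1), and (2.2) is a special case. Now apply Proposition 4.1(ii). $\square$

We can also recover [4, Corollary 4.1]. The auxiliary point used below to bound $D_0$ is the one in [4, Proposition 4.1].

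**Corollary 5.1.** *Let $p$ and $q$ be continuously differentiable. Suppose that $q$ is Lipschitz and surjective, that $\|q(x)\|\to\infty$ as $\|x\|\to\infty$, and that, for some $\kappa>0$ and all $x,y$,*

$$\max_i\,(q_i(x)-q_i(y))(p_i(x)-p_i(y))\ge\kappa\|x-y\|^2. \tag{5.2}$$

*Then* (1.1) *has exactly one zero $x^*$. From any starting point, Algorithm 3.1 with the smoothing* (5.1) *is well defined and converges to $x^*$ superlinearly. The rate is quadratic if $p'$ and $q'$ are Lipschitz near $x^*$.*

*Proof.* A convex combination of two numbers with positive product cannot vanish. Since $\pi_i$ is nondecreasing and $1$-Lipschitz, $F_i(x)-F_i(y)$ is a convex combination of $q_i(x)-q_i(y)$ and $p_i(x)-p_i(y)$. So (5.2) makes $F$ injective.

Putting $y=x+tv$ in (5.2), dividing by $t^2$ and letting $t\to0$ gives $\max_i(q_i'(x)v)(p_i'(x)v)\ge\kappa\|v\|^2$. Hence a matrix is nonsingular if, for each $i$, its $i$th row is a convex combination of $q_i'(x)$ and $p_i'(x)$. This covers $f_x(x,\varepsilon)$ and all of $\partial_CF(x)$.

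Each $F_i(x)$ equals $p_i(x)$, $q_i(x)-l_i$ or $q_i(x)-u_i$. Thus there is $c>0$ with $\min\{|p_i|,|q_i|\}\le c$ on $D_0$ for all $i$. Given $x\in D_0$, choose $y$ with $q_i(y)=q_i(x)$ if $|q_i(x)|\le c$, and $q_i(y)=0$ otherwise. By coercivity these points $y$ lie in a fixed bounded set, on which $\|p\|\le c'$, say. If $L$ is a Lipschitz constant of $q$, then (5.2) gives $\kappa\|x-y\|^2\le L(c+c')\|x-y\|$. So $D_0$ is bounded.

Finally, $F$ is a piecewise affine map composed with $(p,q)$. It is therefore semismooth, and strongly semismooth wherever $p'$ and $q'$ are locally Lipschitz [7, section 7.4]. Theorem 3.1 yields a zero, which is unique by injectivity. Proposition 4.1(i) and Theorem 3.2 give the rates. $\square$

## 6. Final remarks

The two proofs in section 3 use different parts of the hypotheses. The proof of Theorem 3.1 needs only continuity of $F$, smoothness of $f(\cdot,\varepsilon)$, the bound (2.1) and Assumptions 1 and 2. Jacobian consistency enters only to make (3.3) attainable. The proof of Theorem 3.2 uses (2.3) but not the directional differentiability of $F$.

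Proposition 4.1 also shows that two features of Example 4.1 are unavoidable. Any counterexample to the printed theorem must have a second accumulation point that is not regular, and its smoothing must violate (4.1) at the regular one. In particular, applications with a unique solution, such as that of [18], are unaffected by the correction.
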